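# Exact Convergence Thresholds for General Quasi Complementarity Problems over the Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the componentwise convergence theory for general quasi complementarity problems extends to the cone of positive semidefinite matrices of order $n$. The projection algorithm has the form $u_{k+1}=S(u_k)\sqcup G(u_k)$, where $X\sqcup Y=\frac12(X+Y+|X-Y|)$. We prove that the Lipschitz constant of $\sqcup$ in the spectral norm is exactly

$$\Lambda_n=\frac1{2n-1}\sum_{k=1}^{2n-1}\csc\frac{(2k-1)\pi}{4n-2}.$$

Suppose that $S$ and $G$ are $\theta$-Lipschitz in that norm. The algorithm converges to a unique solution if $\theta\Lambda_n<1$. For $n\ge2$, both uniqueness and convergence can fail if $\theta\Lambda_n>1$. For small $\theta$ and $\|S(0)\|,\|G(0)\|\le1$, the accuracy attainable uniformly in $n$ is $e^{-D}$, up to powers of $D$, where $D=\frac{\pi^2}{16}e^{\pi/(2\theta)-\gamma}$ and $\gamma$ is Euler's constant. The algorithm reaches this accuracy in $\lceil D^2\rceil$ steps. To go beyond it, any method based on evaluating $S$ and $G$ needs, in the worst case, a number of evaluations exponential in $n$.

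## 1. Introduction

The convergence of projection methods for complementarity problems is usually proved in one of two ways. The first uses strong monotonicity and the Euclidean norm, and applies to every closed convex set. The second bounds the data componentwise by nonnegative matrices and leads to a contraction in a weighted maximum norm, see Pang [15]. It needs no monotonicity, but it relies on the order properties of the projection onto an orthant or a box. Noor and Al-Shemas [14] consider both approaches for the general quasi complementarity problem, and use the second only for boxes. They also observe that their iteration is built symmetrically from two mappings $S$ and $G$ [14, Remark 3.1].

In this paper, we find the exact limit of the second approach on the semidefinite cone, where the spectral norm takes the place of the maximum norm. The symmetry between $S$ and $G$ is what makes a closed formula possible: their contributions combine through $\cos^2+\sin^2=1$. If both mappings are $\theta$-Lipschitz, the threshold for uniqueness and convergence is $1/\Lambda_n$, where

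$$\Lambda_1=1,\qquad \Lambda_2=\frac53,\qquad \Lambda_3=\frac{1+4\sqrt5}{5},\qquad \Lambda_n=\frac2\pi\ln n+O(1).$$

The threshold for existence is $1/\sqrt2$ for every $n\ge2$. Thus no positive $\theta$ guarantees uniqueness in all dimensions. For normalized data and small $\theta$, however, the failure is confined to a scale that is doubly exponentially small in $1/\theta$, and we determine that scale.

The closest earlier results concern the matrix absolute value. Kato [12] showed that it is not Lipschitz on bounded operators, and Davies [7] related it to triangular truncation, whose norm is asymptotic to $\pi^{-1}\ln n$ [2]. Mathias [13] computed the Hadamard multiplier norms of generalized circulants and deduced explicit upper and lower bounds for the Lipschitz constant in order $n$. Aleksandrov and Peller [1] proved that the dimension-free modulus of continuity has the order $\delta\ln\ln(1/\delta)$, with unspecified constants. Stott [16] gave logarithmic bounds for a related matrix maximum in Thompson's metric. It is also known that uniqueness theorems for the orthant need not carry over to the semidefinite cone [9].

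The orders $\ln n$ and $\ln\ln(1/\delta)$ are therefore not new. What is new, to our knowledge, is the exact constant of $\sqcup$ for every $n$, its modulus of continuity including the constant term, and the resulting sharp bounds for complementarity problems. The constants matter here because they are exponentiated twice in the attainable accuracy. Our use of antiperiodic Fourier expansions follows the idea of [13]. The passage from divided differences to hyperbolic kernels is a familiar device, see [1, 5].

Section 2 states the problem and the hypotheses. Section 3 recalls the algorithm and gives two constructions of examples. The sharp estimates and the main theorems are proved in Section 4.

## 2. Formulation and Basic Results

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}XY$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the sum of the singular values, $\circ$ for the entrywise product, and $J$ for the matrix of ones. Let $K=K^*$ be the positive semidefinite cone and $\preceq$ the order it defines. The projection onto $K$ is $P_KX=X_+$, and $|X|=X_++(-X)_+$. The positive constants $c_0,c_1,\dots$ and those implied by $O(\cdot)$ are absolute.

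Given mappings $T,A,g,m:\mathbb S^n\to\mathbb S^n$, we seek $u\in\mathbb S^n$ such that

$$g(u)-m(u)\in K,\qquad Tu+A(u)\in K^*,\qquad \langle g(u)-m(u),\,Tu+A(u)\rangle=0. \tag{2.1}$$

This is the complementarity form of the quasi variational inequality of [14] on the moving set $K(u)=m(u)+K$. Fix $\rho>0$ and put

$$S(u)=u-g(u)+m(u),\qquad G(u)=u-\rho\,(Tu+A(u)). \tag{2.2}$$

Every pair $(S,G)$ arises in this way: take $g$ and $T$ to be the identity, $\rho=1$, $m=S$ and $A=-G$. We therefore specify problems by giving $S$ and $G$. As in [10], we write

$$X\sqcup Y=X+(Y-X)_+=\tfrac12(X+Y+|X-Y|). \tag{2.3}$$

Our hypothesis is that, for some $\theta>0$ and all $u,w$,

$$\|S(u)-S(w)\|\le\theta\|u-w\|,\qquad \|G(u)-G(w)\|\le\theta\|u-w\|. \tag{2.4}$$

The direct analogue of the componentwise hypotheses of [14, Theorem 4.1] is

$$|S(u)-S(w)|\preceq W(|u-w|),\qquad |G(u)-G(w)|\preceq W(|u-w|),\qquad W(I)\preceq\theta I, \tag{2.5}$$

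where $W$ is linear and $W(K)\subset K$. Since $|u-w|\preceq\|u-w\|I$, condition (2.5) implies (2.4). We call a problem *normalized* if $\|S(0)\|\le1$ and $\|G(0)\|\le1$.

**Example 2.1.** The matrices

$$X=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad Y=\frac1{\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix}$$

have norm one. As $Y-X$ is diagonal, we find $X\sqcup Y=\sqrt2\,vv^T$ with $v=(1,1)^T/\sqrt2$. Thus $\sqcup$ can increase the norm, unlike the componentwise maximum of two vectors.

**Remark 2.1.** The matrix (4.8) of [14] is entrywise at least $2I$, so the spectral radius hypothesis of [14, Theorem 4.2] cannot hold as printed. The remedy is to estimate $S$ and $G$ as a whole, as in (2.5). On the orthant, a nonnegative matrix $W$ of spectral radius less than one has all row sums less than one after a diagonal scaling. There $\sqcup$ is the componentwise maximum, so every $\theta<1$ gives convergence of the explicit iteration. This is the statement whose extension we study.

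## 3. Iterative Algorithms

We begin with the fixed point formulation of [14] and a bound on its growth.

**Lemma 3.1.** The solutions of (2.1) are the fixed points of $F(u)=S(u)\sqcup G(u)$. Moreover,

$$\|X\sqcup Y\|\le\sqrt2\,\max\{\|X\|,\|Y\|\}. \tag{3.1}$$

**Proof.** Put $a=u-S(u)$ and $b=u-G(u)$. The equation $u=F(u)$ reads $a=(a-b)_+$. This holds if and only if $a,b\in K$ and $\langle a,b\rangle=0$, which is (2.1).

Let $P$ be the spectral projection of $Y-X$ belonging to its positive eigenvalues. Then $U=X\sqcup Y=X(I-P)+YP$, and so

$$UU^T=X(I-P)X+YPY\preceq X^2+Y^2 .$$

This gives (3.1). ∎

**ALGORITHM 3.1** ([14, Algorithm 3.1]). Choose $u_0\in\mathbb S^n$ and set

$$u_{k+1}=S(u_k)\sqcup G(u_k),\qquad k=0,1,2,\dots$$

Our counterexamples to uniqueness and convergence are built from the following object.

**Definition 3.1.** Let $Y,B,C\in\mathbb S^d$ satisfy $\|Y\|\le\frac12$ and $\|B\|,\|C\|\le1$, and let $v\in\mathbb R^d$ be a unit vector. Put

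$$U(t)=(tB)\sqcup(Y+tC),\qquad \phi(t)=v^T\big(U(t)-U(0)\big)v .$$

We call $(Y,B,C,v)$ an *amplifier* of order $d$, gain $\lambda>0$ and range $r\in(0,\frac12]$ if

$$\phi(t')-\phi(t)\ge\lambda(t'-t)\qquad\text{for }-r\le t\le t'\le r.$$

We use one observation repeatedly. Suppose that

$$S(u)=\xi(u)B,\qquad G(u)=Y+\xi(u)C,\qquad |\xi(u)-\xi(w)|\le\theta\,|v^T(u-w)v|, \tag{3.2}$$

with $\xi$ real valued, $\|B\|,\|C\|\le1$ and $v$ a unit vector. Since $|v^TXv|\le v^T|X|v$, condition (2.5) holds with $W(X)=\theta(v^TXv)I$.

**Lemma 3.2.** Let an amplifier of order $d$, gain $\lambda$ and range $r$ be given, and let $1/\lambda<\theta<1/\sqrt2$. For every $n\ge d$ there is a normalized problem with affine $S$ and $G$, satisfying (2.5), which has three solutions at mutual distances at least $r$.

**Proof.** After padding with zeros, we may assume $n=d$. In (3.2) take $\xi(u)=\theta\,v^T(u-U(0))v$. Then $|\xi(0)|\le\frac12$, so the problem is normalized.

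If $t=\theta\phi(t)$, then $\xi(U(t))=t$, and $U(t)$ is a solution. One root is $t=0$. We have $\theta\phi(r)>r$ and $\theta\phi(-r)<-r$, while (3.1) gives $|\theta\phi(t)|<|t|$ for large $|t|$. Hence there is a root greater than $r$ and a root less than $-r$. Since $\xi$ is $\theta$-Lipschitz, the three corresponding solutions are at least $r/\theta\ge r$ apart. ∎

The next lemma shows that Algorithm 3.1 can reproduce an arbitrary iteration on a cube.

**Lemma 3.3.** Let an amplifier of order $d$, gain $\lambda$ and range $r$ be given, and let $n\ge pd$. Give $Q=[-1,1]^p$ the maximum norm. There is a $(\lambda r)^{-1}$-Lipschitz map $y:\mathbb S^n\to Q$ with the following property. For every $\theta\lambda$-Lipschitz map $f:Q\to Q$ there is a normalized problem satisfying (2.4) such that

$$y(F(u))=f(y(u))\qquad\text{for all }u. \tag{3.3}$$

The map $y$ carries the solutions bijectively onto the fixed points of $f$, and one evaluation of $S$ and $G$ requires one evaluation of $f$. If $p=1$, the problem satisfies (2.5).

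**Proof.** Let $u^{(1)},\dots,u^{(p)}$ be the first $p$ diagonal blocks of order $d$ of $u$. Let $y_j(u)$ be the point of $[-1,1]$ nearest to

$$\frac{v^T(u^{(j)}-U(0))v}{\lambda r}.$$

The restriction of $\phi$ to $[-r,r]$ has a $1/\lambda$-Lipschitz inverse, whose domain contains $[-\lambda r,\lambda r]$. Define

$$\xi_j(u)=\phi^{-1}\big(\lambda r\,f_j(y(u))\big),$$

$$S(u)=\bigoplus_{j=1}^p\xi_j(u)B\ \oplus\ 0,\qquad G(u)=\bigoplus_{j=1}^p\big(Y+\xi_j(u)C\big)\ \oplus\ 0 .$$

Each $\xi_j$ is $\theta$-Lipschitz and bounded by $r\le\frac12$. So (2.4) holds and the problem is normalized. For $p=1$ it has the form (3.2).

We have $F(u)=\bigoplus_jU(\xi_j(u))\oplus0$, which gives (3.3). More precisely, $F=\hat F\circ y$ for a map $\hat F:Q\to\mathbb S^n$ with $y\circ\hat F=f$, where $\circ$ here denotes composition. Thus $y$ and $\hat F$ are inverse bijections between the fixed point sets of $F$ and $f$. ∎

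## 4. Convergence Analysis

In this section, we first determine the largest gain in each order, and then the largest gain for a given range. For $\Omega\in\mathbb S^n$ put

$$\nu(\Omega)=\max\big\{\|(J-\Omega)\circ B+\Omega\circ C\|:\ B,C\in\mathbb S^n,\ \|B\|,\|C\|\le1\big\}.$$

This is a continuous convex function of $\Omega$. If $V=\operatorname{diag}(v)$, then $v^T(\Omega\circ C)v=\langle V\Omega V,C\rangle$. The duality of $\|\cdot\|$ and $\|\cdot\|_1$ therefore gives

$$\nu(\Omega)=\max_{v^Tv=1}\big(\|V(J-\Omega)V\|_1+\|V\Omega V\|_1\big). \tag{4.1}$$

We use the Daleckii–Krein formula [4, Theorem V.3.3]. If a real function $\chi$ is continuously differentiable near the eigenvalues $x_i$ of $Z\in\mathbb S^n$, then the matrix function $\chi$ is continuously differentiable near $Z$. In an orthonormal eigenbasis of $Z$, its derivative is $E\mapsto\Omega\circ E$. Here $\Omega_{ij}$ is the divided difference of $\chi$ at $x_i,x_j$, read as $\chi'(x_i)$ if $x_i=x_j$.

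Throughout, we write

$$\ell(x)=\frac1{1+e^{-x}},\qquad \delta=\max\{\|X-X'\|,\|Y-Y'\|\}.$$

**Lemma 4.1.** (i) Let $\mu,b>0$. Suppose that the matrix $\Omega_{ij}=\ell(z_i+z_j)$ satisfies $\nu(\Omega)\le\lambda$ for all $z\in\mathbb R^n$ with $2\mu|\sinh z_i|\le b$. If $\|Y-X\|\le b$ and $\|Y'-X'\|\le b$, then

$$\|X\sqcup Y-X'\sqcup Y'\|\le\lambda\delta+\mu .$$

(ii) Let $Y=\operatorname{diag}(x_i)$ with $0<|x_i|\le\frac12$, and let

$$\Omega_{ij}=\frac{(x_i)_++(x_j)_+}{|x_i|+|x_j|}. \tag{4.2}$$

Then $B,C,v$ in Definition 3.1 can be chosen so that $\phi'(0)=\nu(\Omega)$. In particular, every positive $\lambda<\nu(\Omega)$ is the gain of an amplifier.

**Proof.** (i) We use the smoothing function $\chi(x)=\frac12\big(x+\sqrt{x^2+4\mu^2}\big)$, see [6]. If $x=2\mu\sinh z$, then $\chi(x)=\mu e^z$. Its divided differences are therefore

$$\frac{e^z-e^{z'}}{2\sinh z-2\sinh z'}=\ell(z+z').$$

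In an eigenbasis of $Y-X$, the derivative of $X+\chi(Y-X)$ in the direction $(B,C)$ is thus $(J-\Omega)\circ B+\Omega\circ C$, with $\Omega$ as in the hypothesis. Integration along the segment from $(X,Y)$ to $(X',Y')$ shows that $X+\chi(Y-X)$ changes by at most $\lambda\delta$.

Finally, $0\preceq\chi(Z)-Z_+\preceq\mu I$ for every $Z$. So the smoothing errors at the two ends differ by at most $\mu$ in norm.

(ii) The entries (4.2) are the divided differences of $x\mapsto x_+$. Hence $U$ is continuously differentiable near $0$, and $U'(0)=(J-\Omega)\circ B+\Omega\circ C$. Choose $B,C,v$ to maximize $v^TU'(0)v$. ∎

The next lemma supplies both our upper and our lower bounds.

**Lemma 4.2.** Let $\psi(x)=\sum_{k\ge1}(-1)^{k-1}\beta_k\cos\omega_kx$, where $\beta_k\ge0$ and $\sum\beta_k<\infty$. For $a\in\mathbb R^n$ put

$$\Sigma^\pm_{ij}=\tfrac12\big[\psi(a_i-a_j)\pm\psi(a_i+a_j)\big].$$

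(i) If $B,C\in\mathbb S^n$ and $\|B\|,\|C\|\le1$, then $\|\Sigma^+\circ B+\Sigma^-\circ C\|\le\sum\beta_k$.

(ii) Let $v$ be a unit vector such that $\sum_iv_i^2\cos((\omega_k\pm\omega_l)a_i)=0$ for both signs and all $1\le k<l\le n$. Then

$$\|V\Sigma^+V\|_1+\|V\Sigma^-V\|_1\ge\sum_{k\le n}\beta_k-\sum_{k>n}\beta_k .$$

**Proof.** Let $P_k=\operatorname{diag}(\cos\omega_ka_i)$ and $Q_k=\operatorname{diag}(\sin\omega_ka_i)$. By the addition formulas,

$$\Sigma^+\circ B+\Sigma^-\circ C=\sum_k(-1)^{k-1}\beta_k\,(P_kBP_k+Q_kCQ_k).$$

Since $P_k^2+Q_k^2=I$, each matrix in parentheses lies between $-I$ and $I$. This proves (i).

In the same way,

$$V\Sigma^+V=\sum_k(-1)^{k-1}\beta_k(P_kv)(P_kv)^T,\qquad V\Sigma^-V=\sum_k(-1)^{k-1}\beta_k(Q_kv)(Q_kv)^T .$$

Under the hypothesis of (ii), the vectors $P_1v,\dots,P_nv$ are mutually orthogonal, and so are $Q_1v,\dots,Q_nv$. For every $k$, the squared lengths of $P_kv$ and $Q_kv$ add up to one. Hence the trace norms of the two partial sums over $k\le n$ add up to exactly $\sum_{k\le n}\beta_k$. The remaining terms change this total by at most $\sum_{k>n}\beta_k$. ∎

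**Theorem 4.1.** For all $X,Y,X',Y'\in\mathbb S^n$,

$$\|X\sqcup Y-X'\sqcup Y'\|\le\Lambda_n\max\{\|X-X'\|,\|Y-Y'\|\}, \tag{4.3}$$

where

$$\Lambda_n=\frac1N\sum_{k=1}^N\csc\frac{(2k-1)\pi}{2N},\qquad N=2n-1 .$$

Every positive $\lambda<\Lambda_n$ is the gain of an amplifier of order $n$. In particular, the constant in (4.3) is best possible.

**Proof.** *Step 1: a discrete square wave.* Put $\omega_k=(2k-1)\pi/N$ and

$$\psi(x)=\sum_{k=1}^n(-1)^{k-1}\beta_k\cos\omega_kx,\qquad \beta_k=\frac2N\csc\frac{\omega_k}2\quad(k<n),\qquad\beta_n=\frac1N .$$

We have $\omega_{N+1-k}=2\pi-\omega_k$, and the indices $k$ and $N+1-k$ have the same parity. Pairing them shows that $\sum_{k\le n}\beta_k=\Lambda_n$ and that, for every integer $l$,

$$\psi(l)=\frac1N\sum_{k=1}^N(-1)^{k-1}\csc\frac{\omega_k}2\;e^{il\omega_k}=\sum_{|j|\le n-1}\frac1N\sum_{k=1}^Ne^{i(l-j)\omega_k}.$$

The second equality uses $\sum_{|j|\le n-1}e^{-ij\omega}=\sin(N\omega/2)/\sin(\omega/2)$. The inner sum vanishes when $0<|l-j|<N$. Since also $\psi(x+N)=-\psi(x)$, we obtain, for integers $l$,

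$$\psi(l)=1\quad(|l|\le n-1),\qquad\psi(l)=-1\quad(n\le l\le N). \tag{4.4}$$

*Step 2: threshold matrices.* Let $w\in\mathbb R^n$ satisfy $w_i+w_j\ne0$ for all $i,j$. Let $\Omega(w)$ have the entry $1$ where $w_i+w_j>0$ and $0$ elsewhere. We claim that $\nu(\Omega(w))\le\Lambda_n$.

List the indices in order of nondecreasing $|w_i|$, and cut the list into maximal runs on which $w_i$ has constant sign. Let $\sigma_i\in\{1,\dots,n\}$ be the number of the run containing $i$, and put

$$b_i=\operatorname{sgn}(w_i)\,\frac{2\sigma_i-1}4 .$$

If $w_i$ and $w_j$ have opposite signs, the one of larger modulus has the larger run number. Hence $b_i+b_j$ always has the sign of $w_i+w_j$.

The numbers $w_i$ and $w_j$ have the same sign exactly when $\sigma_i-\sigma_j$ is even. In both cases, $b_i-b_j$ is an integer of modulus at most $n-1$, and $b_i+b_j$ is half an odd integer, of modulus at most $N/2$.

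Take $a_i=b_i+N/4$. Then $a_i+a_j$ is an integer in $[0,N]$, and it is at least $n$ exactly when $w_i+w_j>0$. By (4.4), $\Sigma^-=\Omega(w)$ and $\Sigma^+=J-\Omega(w)$. The claim follows from Lemma 4.2(i).

*Step 3: the upper bound.* For any $z\in\mathbb R^n$,

$$\big(\ell(z_i+z_j)\big)_{i,j}=\int_{\mathbb R}\Omega\big(z_1-\tfrac s2,\dots,z_n-\tfrac s2\big)\,\ell'(s)\,ds,$$

and Step 2 applies for all but finitely many $s$. As $\ell'$ is a probability density and $\nu$ is convex, the matrix on the left has $\nu\le\Lambda_n$. Apply Lemma 4.1(i) and let $\mu\to0$ to obtain (4.3).

*Step 4: the lower bound.* Take $a_i=i-\frac12$. By (4.4), $\Sigma^-=\Omega(w)$ and $\Sigma^+=J-\Omega(w)$, where $w_i=i-\frac n2-\frac14$. Let $v_i^2=2/N$ for $i<n$, and $v_n^2=1/N$. Pairing $i$ with $N+1-i$ gives

$$\sum_{i=1}^nv_i^2\cos\frac{2\pi ja_i}N=\frac1N\sum_{i=1}^N\cos\frac{2\pi j(i-\frac12)}N=0\qquad(j\in\mathbb Z,\ 0<|j|<N).$$

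For $1\le k<l\le n$, both $\omega_k-\omega_l$ and $\omega_k+\omega_l$ have the form $2\pi j/N$ with such a $j$. So Lemma 4.2(ii) and (4.1) give $\nu(\Omega(w))\ge\Lambda_n$.

Now put $x_i=\frac12\operatorname{sgn}(w_i)e^{s(|w_i|-n)}$. As $s\to\infty$, the matrices (4.2) tend to $\Omega(w)$. By Lemma 4.1(ii), every positive $\lambda<\Lambda_n$ is a gain. For such an amplifier $\|U(r)-U(0)\|\ge\lambda r$, so the constant in (4.3) cannot be reduced. ∎

Padding with zeros shows that $\Lambda_n$ is nondecreasing. Since $\csc x-1/x$ is bounded on $(0,\pi/2]$, we have $\Lambda_n=\frac2\pi\ln n+O(1)$. We can now give the thresholds for problem (2.1).

**Theorem 4.2.** Let $n\ge2$.

(i) If (2.4) holds and $\theta\Lambda_n<1$, then (2.1) has a unique solution $u^*$, and Algorithm 3.1 satisfies

$$\|u_k-u^*\|\le(\theta\Lambda_n)^k\|u_0-u^*\| .$$

No smaller linear rate is valid for all such problems, even under (2.5).

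(ii) If $\theta\Lambda_n>1$, there is an affine problem satisfying (2.5) with at least three solutions. There is also a problem satisfying (2.5), with exactly one solution, on which Algorithm 3.1 enters a cycle of length two from every starting point outside a hyperplane.

(iii) If (2.4) holds and $\theta<1/\sqrt2$, then (2.1) has a solution. For every $\theta\ge1/\sqrt2$ there is a problem satisfying (2.5) with no solution.

**Proof.** (i) By Theorem 4.1, $F$ is a contraction with constant $\theta\Lambda_n$. For $0<\lambda<\Lambda_n$, apply Lemma 3.3 with $p=1$ and $f(y)=\theta\lambda y$. Then (3.3) gives

$$\|u_k-u^*\|\ge\lambda r\,(\theta\lambda)^k\,|y(u_0)| .$$

(ii) Since $\Lambda_n\ge5/3>\sqrt2$, we may decrease $\theta$ so that $1/\Lambda_n<\theta<1/\sqrt2$. Choose an amplifier of order $n$ with gain $\lambda>1/\theta$. Lemma 3.2 gives the first problem.

For the second, apply Lemma 3.3 with $p=1$ and $f(y)=-y$. The solution is unique, $y(u_k)=(-1)^ky(u_0)$, and $u_{k+1}$ depends only on $y(u_k)$. The set where $y(u_0)=0$ is a hyperplane.

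(iii) Let $b_0=\max\{\|S(0)\|,\|G(0)\|\}$. By (3.1), $\|F(u)\|\le\sqrt2(b_0+\theta\|u\|)$. For $\theta<1/\sqrt2$, the ball

$$\|u\|\le\frac{\sqrt2\,b_0}{1-\sqrt2\,\theta} \tag{4.5}$$

is therefore invariant under $F$ and contains all solutions. Brouwer's theorem gives a solution.

For $\theta\ge1/\sqrt2$, take $X,Y,v$ from Example 2.1, padded with zeros. Put $\xi(u)=1+\theta|v^Tuv|$, $S(u)=\xi(u)X$ and $G(u)=\xi(u)Y$. This pair is of the type (3.2). A solution would satisfy $v^Tuv=\sqrt2+\sqrt2\,\theta|v^Tuv|$, which is impossible. ∎

**Remark 4.1.** Theorem 4.1 extends to the cone of squares of any Euclidean Jordan algebra. The norm is then the largest modulus of an eigenvalue, and $n$ is the largest rank of a simple ideal.

Indeed, the operation and the norm split over the simple ideals. In a simple ideal with a fixed Jordan frame $(e_i)$, let $\Omega\circ B$ multiply the $(i,j)$ Peirce component of $B$ by $\Omega_{ij}$. The derivative formula remains valid [17]. The quadratic representation of $a=\sum\alpha_ie_i$ multiplies that component by $\alpha_i\alpha_j$, preserves the cone, and maps the unit to $a^2$ [8]. Thus Lemma 4.1(i), Lemma 4.2(i) and Steps 1–3 apply without change. The lower bound follows because, by the classification [8], a simple algebra of rank $n$ contains $\mathbb S^n$ as a subalgebra.

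In particular, the constant is $1$ for orthants and $5/3$ for all products of second-order cones of dimension at least three.

We turn to estimates that do not depend on $n$. Put $\kappa=16e^\gamma/\pi^2$.

**Lemma 4.3.** The following statements hold for all sufficiently large $R$.

(i) In every order, if $\|Y-X\|\le b$ and $\|Y'-X'\|\le b$ with $b>0$, then

$$\|X\sqcup Y-X'\sqcup Y'\|\le\Big(\frac2\pi\ln(\kappa R)+\frac{c_1}R\Big)\delta+2bRe^{-R}.$$

(ii) There is an amplifier of order at most $R^2+2$ with

$$\lambda=\frac2\pi\ln(\kappa R)-c_2\frac{\ln R}R,\qquad r=\frac{e^{-R}}{11R}.$$

**Proof.** *Step 1: a smoothed square wave.* Let $\psi$ be the convolution of $\operatorname{sgn}\cos\frac{\pi x}{4R}$ with $\ell'$. The logistic density $\ell'$ has characteristic function $\pi\omega/\sinh\pi\omega$. Hence $\psi$ has the form required in Lemma 4.2, with

$$\omega_k=\frac{(2k-1)\pi}{4R},\qquad\beta_k=\frac2\pi\cdot\frac{\eta}{\sinh((k-\frac12)\eta)},\qquad\eta=\frac{\pi^2}{2R}.$$

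To sum the coefficients, write $1/\sinh x=e^{-x}/x+q(x)$. The first part gives

$$\sum_{k\ge1}\frac{e^{-(k-1/2)\eta}}{k-\frac12}=\ln\coth\frac\eta4=\ln\frac4\eta+O(\eta).$$

As $\varepsilon\to0$, the integrals of $1/\sinh x$ and $e^{-x}/x$ over $(\varepsilon,\infty)$ are $\ln(2/\varepsilon)+o(1)$ and $-\ln\varepsilon-\gamma+o(1)$. So $\int_0^\infty q=\ln2+\gamma$. Since $q'$ is integrable, the midpoint sum of $q$ with step $\eta$ differs from this integral by $O(\eta)$. Consequently,

$$\sum_k\beta_k=\frac2\pi\ln\frac{8e^\gamma}\eta+O(\eta)=\frac2\pi\ln(\kappa R)+O(1/R). \tag{4.6}$$

*Step 2: comparison with the logistic kernel.* Put $h(x)=\sum_{j\ge0}(-1)^j\ell(-x-4Rj)$. Then $h(x)+h(x+4R)=\ell(-x)$. The square wave equals $1$ on $(-2R,2R)$ and has alternating jumps of size $2$ at the points $\pm(2R+4Rj)$. Convolving these jumps with $\ell'$, we obtain

$$\psi(x)=1-2h(2R-x)-2h(2R+x),$$

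$$\psi(2R+x)=1-2\ell(x)+2h(4R-x)-2h(4R+x).$$

Let $|z_i|<R$, $a_i=z_i+R$ and $L_{ij}=\ell(z_i+z_j)$. It follows that each of $\Sigma^--L$ and $\Sigma^+-(J-L)$ is a signed sum of the four matrices with entries

$$h(2R-z_i+z_j),\quad h(2R+z_i-z_j),\quad h(4R-z_i-z_j),\quad h(4R+z_i+z_j).$$

For $x>0$ we have

$$\ell(-x)=\sum_{l\ge1}(-1)^{l-1}e^{-lx},\qquad h(x)=\sum_{l\ge1}\frac{(-1)^{l-1}e^{-lx}}{1+e^{-4Rl}} .$$

Thus each of the four matrices has the form

$$H_{ij}=\sum_{l\ge1}\epsilon_l\,e^{-l\alpha_i}e^{-l\alpha'_j},\qquad|\epsilon_l|\le1, \tag{4.7}$$

where $\alpha$ and $\alpha'$ are among the vectors $(R\pm z_i)_i$ and $(2R\pm z_i)_i$.

*Step 3: proof of (i).* Take $\mu=2bRe^{-R}$. Then $2\mu|\sinh z_i|\le b$ implies $|z_i|\le R-\ln R$, so all $\alpha_i,\alpha'_j$ are at least $\ln R$. Entrywise multiplication by one term of (4.7) is multiplication on the left and on the right by diagonal matrices. Therefore

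$$\|H\circ B\|\le\sum_{l\ge1}R^{-2l}\|B\|=O(R^{-2})\|B\| .$$

Lemma 4.2(i) and (4.6) give $\nu(L)\le\frac2\pi\ln(\kappa R)+O(1/R)$. Now apply Lemma 4.1(i).

*Step 4: the gain in (ii).* Choose an even integer $d\in[R^2,R^2+2]$. For $1\le i\le d$ put

$$\Delta=\frac{2R}d,\qquad a_i=(i-\tfrac12)\Delta,\qquad z_i=a_i-R,\qquad x_i=\tfrac12\operatorname{sgn}(z_i)e^{|z_i|-R}.$$

Let $Y=\operatorname{diag}(x_i)$, and let $\Omega$ be given by (4.2). If $z_i$ and $z_j$ have opposite signs, then $\Omega_{ij}=L_{ij}$. On each of the two blocks where the signs agree, $\Omega_{ij}-L_{ij}=\pm\ell(-|z_i|-|z_j|)$, which again has the form (4.7).

In all these error matrices, the entries of $\alpha$ are distinct positive odd multiples of $\Delta/2$, and so are those of $\alpha'$. The vectors $(e^{-l\alpha_i})_i$ and $(e^{-l\alpha'_j})_j$ thus have squared length at most $1/(2\sinh l\Delta)$. Since $1/R\le\Delta\le2/R$,

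$$\frac1d\|H\|_1\le\frac1d\sum_{l\ge1}\frac1{2\sinh l\Delta}=O\Big(\frac{\ln R}{d\Delta}\Big)=O\Big(\frac{\ln R}R\Big).$$

Take $v_i=d^{-1/2}$. We have $\omega_ka_i=\pi(k-\frac12)(i-\frac12)/d$, and

$$\sum_{i=1}^d\cos\frac{\pi j(i-\frac12)}d=0\qquad(j\in\mathbb Z,\ 0<|j|<2d).$$

So Lemma 4.2(ii) applies in order $d$. Also $\sum_{k>d}\beta_k=O(e^{-R})$, because $(d-\frac12)\eta\ge R$. From (4.1) and (4.6) we conclude that

$$\nu(\Omega)\ge\frac2\pi\ln(\kappa R)-O\Big(\frac{\ln R}R\Big).$$

By Lemma 4.1(ii), we can choose $B,C,v$ with $\phi'(0)=\nu(\Omega)$.

*Step 5: the range in (ii).* Put $E=C-B$ and $Z=Y+tE$. Then $U(t)=tB+\frac12(Z+|Z|)$ and $\|E\|\le2$. For $|t|\le r$, all eigenvalues of $Z$ have modulus at least $\zeta=e^{-R}/4$. We differentiate twice the formula

$$|Z|=\frac2\pi\int_0^\infty\big(I-s\operatorname{Im}(Z-isI)^{-1}\big)\,ds .$$

The second derivative of the resolvent with respect to $t$ has norm at most $2\|E\|^2(\zeta^2+s^2)^{-3/2}$. Hence

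$$|\phi''(t)|\le\frac1\pi\int_0^\infty\frac{8s\,ds}{(\zeta^2+s^2)^{3/2}}=\frac8{\pi\zeta}\le11e^R .$$

Thus $\phi'\ge\nu(\Omega)-1/R$ on $[-r,r]$, which proves (ii). ∎

**Remark 4.2.** Let $M(\varepsilon)$ be the supremum of $\|X\sqcup Y-X'\sqcup Y'\|$ over all orders and all matrices of norm at most one with $\delta\le\varepsilon$. Apply Lemma 4.3(i) with $R=\ln(1/\varepsilon)+2\ln\ln(1/\varepsilon)$, and Lemma 4.3(ii) with $R$ chosen so that $r=\varepsilon$. This gives

$$\frac{M(\varepsilon)}\varepsilon=\frac2\pi\Big(\ln\ln\frac1\varepsilon+\gamma+\ln\frac{16}{\pi^2}\Big)+o(1)\qquad(\varepsilon\to0).$$

By (2.3) and the identity $|X|=X\sqcup(-X)$, the corresponding modulus of the absolute value lies between $M(\varepsilon)-\varepsilon$ and $M(\varepsilon)$. For symmetric matrices, the asymptotically best coefficient in the estimate of Aleksandrov and Peller [1] is therefore $2/\pi$.

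We now determine the accuracy that can be guaranteed in all dimensions. Let

$$D=\frac{\pi^2}{16}\,e^{\pi/(2\theta)-\gamma},\qquad\text{so that}\qquad\frac2\pi\ln(\kappa D)=\frac1\theta .$$

**Theorem 4.3.** There are absolute constants $\theta_0>0$ and $c_3$ such that the following holds for $0<\theta\le\theta_0$.

(i) For every $n$, every normalized problem satisfying (2.4) and every solution $u^*$, Algorithm 3.1 with $u_0=0$ satisfies

$$\|u_k-u^*\|\le D^5e^{-D}\qquad\text{for all }k\ge D^2 .$$

(ii) For every $n\ge2D^2$ there is a normalized affine problem satisfying (2.5) with three solutions at mutual distances at least $D^{-c_3}e^{-D}$.

Consequently, the supremum of the diameters of the solution sets, over all $n$ and all normalized problems satisfying (2.4), is

$$\exp\Big(-\frac{\pi^2}{16}\,e^{\pi/(2\theta)-\gamma}+O(1/\theta)\Big)\qquad(\theta\to0).$$

**Proof.** As $\theta\to0$, we have $D\to\infty$ and $\theta\ln D\to\pi/2$.

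(i) Let $\theta\le\frac14$. By (4.5), the iterates and the solutions have norm at most $4$. At these points $\|G-S\|\le4$. Take $R=D-2\ln D$. For small $\theta$,

$$\theta\Big(\frac2\pi\ln(\kappa R)+\frac{c_1}R\Big)\le1-\frac{4\theta\ln D}{\pi D}+\frac{2c_1\theta}D\le1-\frac1D .$$

Lemma 4.3(i), with $b=4$, gives

$$\|u_{k+1}-u^*\|\le\Big(1-\frac1D\Big)\|u_k-u^*\|+8D^3e^{-D}.$$

Hence $\|u_k-u^*\|\le4e^{-k/D}+8D^4e^{-D}$, and (i) follows.

(ii) Take $R=D+\pi(c_2+1)\ln D$ in Lemma 4.3(ii). For small $\theta$,

$$\frac2\pi\ln\frac RD\ge(c_2+1)\frac{\ln D}D,\qquad\frac{\ln R}R\le\frac{\ln D}D .$$

So $\lambda\ge1/\theta+(\ln D)/D$. The amplifier therefore satisfies

$$\theta\lambda\ge1+\frac1D,\qquad d\le2D^2,\qquad r\ge D^{-c_3}e^{-D}, \tag{4.8}$$

with $c_3=\pi(c_2+1)+2$. Now apply Lemma 3.2.

By (i), any two solutions are at most $2D^5e^{-D}$ apart. Together with (ii) and $\ln D=O(1/\theta)$, this proves the last assertion. ∎

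Nonuniqueness alone does not prevent a different algorithm from approximating one of the solutions more closely. To show that this is expensive, we use the following result. It is due to Hirsch, Papadimitriou and Vavasis [11] for deterministic algorithms and to Babichenko [3] for randomized ones.

**Lemma 4.4** ([3, 11]). There are absolute constants $L_0\ge1$ and $\varepsilon_0,c_0>0$ with the following property for all large $p$. Let $Q=[-1,1]^p$, with the maximum norm. Suppose that a randomized algorithm, given access to the values of an arbitrary $L_0$-Lipschitz map $f:Q\to Q$, finds $y$ with $\|f(y)-y\|_\infty\le\varepsilon_0$ with probability at least $2/3$. Then it uses at least $2^{c_0p}$ evaluations in the worst case.

**Theorem 4.4.** There are absolute constants $c_4,c_5,c_6$ such that the following holds for all sufficiently small $\theta$ and all $n\ge c_4D^2$. Put $\varepsilon=D^{-c_5}e^{-D}$. Consider a deterministic or randomized algorithm that has access to $S$ and $G$ only through their values. Suppose that, for every normalized problem satisfying (2.4), it returns with probability at least $2/3$ a matrix $u$ that either lies within $\varepsilon$ of a solution or satisfies $\|u-F(u)\|\le\varepsilon$. Then it uses at least $2^{c_6n/D^2}$ evaluations in the worst case.

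**Proof.** Take the amplifier (4.8) and $p=\lfloor n/d\rfloor$. If $c_4$ is large enough, then Lemma 4.4 applies and $p\ge n/(3D^2)$.

Given an $L_0$-Lipschitz map $f:Q\to Q$, put

$$f_\tau(y)=(1-\tau)y+\tau f(y),\qquad\tau=\frac1{L_0D}.$$

This map sends $Q$ into itself and has the same fixed points as $f$. Its Lipschitz constant is at most $1+1/D\le\theta\lambda$. Run the algorithm on the problem that Lemma 3.3 associates with $f_\tau$. Each evaluation costs one evaluation of $f$.

Let $u$ be the output and $y=y(u)$. Since $\lambda\ge1$, the map $y(\cdot)$ is $1/r$-Lipschitz. If $\|u-F(u)\|\le\varepsilon$, then (3.3) gives

$$\|f(y)-y\|_\infty\le L_0D\,\varepsilon/r .$$

If $u$ is within $\varepsilon$ of a solution, then $y$ is within $\varepsilon/r$ of a fixed point of $f$, and so

$$\|f(y)-y\|_\infty\le(L_0+1)\,\varepsilon/r .$$

With $c_5=c_3+2$ and $\theta$ small, both bounds are at most $\varepsilon_0$. Lemma 4.4 now gives the result with $c_6=c_0/3$. ∎

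**Remark 4.3.** The problems used in Theorem 4.4 satisfy (2.4), but we do not claim that they satisfy (2.5). We have not treated the borderline case $\theta\Lambda_n=1$, the exact powers of $D$ in Theorems 4.3 and 4.4, or the sharp constants when $S$ and $G$ have different Lipschitz bounds.

## References

[1] A. B. Aleksandrov and V. V. Peller, Estimates of operator moduli of continuity, *J. Funct. Anal.* 261 (2011), 2741–2796.

[2] J. R. Angelos, C. C. Cowen and S. K. Narayan, Triangular truncation and finding the norm of a Hadamard multiplier, *Linear Algebra Appl.* 170 (1992), 117–135.

[3] Y. Babichenko, Query complexity of approximate Nash equilibria, *J. ACM* 63 (2016), Article 36.

[4] R. Bhatia, Matrix Analysis, Springer, New York, (1997).

[5] R. Bhatia and K. R. Parthasarathy, Positive definite functions and operator inequalities, *Bull. London Math. Soc.* 32 (2000), 214–228.

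[6] B. Chen and P. T. Harker, A non-interior-point continuation method for linear complementarity problems, *SIAM J. Matrix Anal. Appl.* 14 (1993), 1168–1190.

[7] E. B. Davies, Lipschitz continuity of functions of operators in the Schatten classes, *J. London Math. Soc.* 37 (1988), 148–157.

[8] J. Faraut and A. Korányi, Analysis on Symmetric Cones, Oxford University Press, Oxford, (1994).

[9] M. S. Gowda and Y. Song, On semidefinite linear complementarity problems, *Math. Program.* 88 (2000), 575–587.

[10] M. S. Gowda, R. Sznajder and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra Appl.* 393 (2004), 203–232.

[11] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989), 379–416.

[12] T. Kato, Continuity of the map $S\to|S|$ for linear operators, *Proc. Japan Acad.* 49 (1973), 157–160.

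[13] R. Mathias, The Hadamard operator norm of a circulant and applications, *SIAM J. Matrix Anal. Appl.* 14 (1993), 1152–1167.

[14] M. A. Noor and E. H. Al-Shemas, Iterative algorithms for general quasi complementarity problems, *Honam Math. J.* 14, no. 1 (1992).

[15] J. S. Pang, On the convergence of a basic iterative method for the implicit complementarity problem, *J. Optim. Theory Appl.* 37 (1982), 149–162.

[16] N. Stott, Minimal upper bounds in the Löwner order and application to invariant computation for switched systems, Ph.D. Thesis, Université Paris-Saclay, (2017).

[17] D. Sun and J. Sun, Löwner's operator and spectral functions in Euclidean Jordan algebras, *Math. Oper. Res.* 33 (2008), 421–445.
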